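# A Growing Shaping Potential Drives Greedy Tabular Q-Learning to the Central Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential-based reward shaping is meant to help when rewards are rare. Yet a fixed potential only changes the initial $Q$-table, and a potential bootstrapped from a zero table is silent until the first reward arrives. We determine what a potential does when it *grows* during training.

Consider greedy tabular Q-learning with a small step size, in a finite discounted MDP with all states reachable and episodes of geometric length. If the potential grows at a uniform rate $\mu$, then from any initial table the state-action frequencies $d$ approach the maximizer of the return plus $\mu\sum\log d(s,a)$. These maximizers form the central path that interior-point methods follow. The time required is polynomial in the problem parameters, one of which measures how hard each state is to reach under the best policy for reaching it. The same holds for bootstrapped shaping with a geometrically growing scale and a large constant offset. The limit is the unique optimum of a standard trade-off between return and coverage, and the agent finds it without a model, visit counts or random actions.

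## Introduction

An agent that rarely sees a reward has little to learn from. Potential-based reward shaping (PBRS) supplies extra feedback while preserving the optimal policies (Ng, Harada, and Russell 1999). Its weakness is that someone must choose the potential, which usually takes knowledge of the task.

Adamczyk et al. (2025) removed this requirement with bootstrapped reward shaping (BSRS), whose potential is a multiple $\eta$ of the agent's current value estimate. They proved that the synchronous update converges for a range of $\eta$, and argued that no static potential reproduces it. They suggested varying $\eta$ over time or across states, and connecting the method to exploration. Behind these suggestions lies a basic question: can a potential that knows nothing about the task make an agent explore well?

We answer it by computing the long-run behavior of the shaped agent. For the schedules we study, neither the static part of the potential nor a constant shape-scale affects that behavior. Only the *rate of change* of the potential matters, and it acts as the weight of a logarithmic barrier in the linear program of the MDP. In the simplest case the potential is the same at every state and rises linearly with time, so the shaping is just a slowly increasing cost per step.

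The barrier acts on occupancy measures, which depend on the whole transition model. It therefore produces directed exploration of distant states. Earlier algorithms obtain such distributions by estimating a model and solving a convex program. Here they arise from the ordinary Q-learning update.

Our contributions, all for greedy tabular learning with geometric episode lengths, are the following:

- We prove convergence to the central path in polynomial time, from any initial table, when all states are reachable (Theorem 2). The theorem covers state-dependent growth rates that satisfy a consistency condition, and BSRS with a growing scale and a large offset.
- We deduce that, for a uniform rate, the limiting behavior is exactly optimal for a trade-off between return and coverage (Proposition 4).
- We give an explicit bound on the reward collected, which needs no reachability assumption (Proposition 5).

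## Background

### Reinforcement Learning

We consider a finite MDP $\langle\mathcal S,\mathcal A,p,r,\gamma\rangle$ with rewards in $[0,1]$ and start distribution $\nu$. Put $N=|\mathcal S||\mathcal A|$ and $H=1/(1-\gamma)$. All norms are sup-norms, and functions of $s$ are also viewed as functions of $(s,a)$. For $f:\mathcal S\to\mathbb R$, write

$$Pf(s,a)=\sum_{s'}p(s'|s,a)f(s'),\qquad Df=f-\gamma Pf .$$

Then $\|Df\|\ge(1-\gamma)\|f\|$. The normalized discounted occupancy measures $d^\pi$ of all policies form the polytope

$$\Omega=\{d\ge0:\ \langle d,Df\rangle=(1-\gamma)\langle\nu,f\rangle\ \text{ for all } f\}.$$

Solving the MDP means maximizing $J(d)=\langle r,d\rangle$ over $\Omega$. The maximum is $J^*=(1-\gamma)\langle\nu,V^*\rangle$ (Puterman 1994).

Episodes start from $\nu$ and end with probability $1-\gamma$ after each step. With $T_s$ the hitting time of $s$, define

$$\rho=\min_s\max_\pi\mathbb E^\pi_\nu[\gamma^{T_s}].$$

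Thus each state can be reached within an episode with probability at least $\rho$, by a policy chosen for that state. A random policy may do exponentially worse.

### Potential-Based Reward Shaping

**Theorem 1** (Ng, Harada, and Russell 1999). *For any $\Phi:\mathcal S\to\mathbb R$, the reward $r-D\Phi$ has the same optimal policies as $r$, and its optimal action-value function is $Q^*-\Phi$.*

Each update below uses a reward of this form. Theorem 1 does not describe a learner whose potential changes between updates.

### The Central Path

Assume $\rho>0$, so that $\Omega$ contains a strictly positive point. For positive weights $\psi(s)$, define

$$d_\psi=\arg\max_{d\in\Omega}\Big\{J(d)+\sum_{s,a}\psi(s)\log d(s,a)\Big\}.$$

For $\psi\equiv\mu$ we write $d_\mu$. The curve $\mu\mapsto d_\mu$ is the *central path* (Megiddo 1989).

Call $z_W=DW-r$ the *slack* of a value function $W$. By Lagrange's condition there is a unique $W_\psi$ whose slack $z_\psi$ satisfies

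$$d_\psi(s,a)\,z_\psi(s,a)=\psi(s).\tag{1}$$

It is the stationary point of the convex barrier

$$\Psi(W)=(1-\gamma)\langle\nu,W\rangle-\sum_{s,a}\psi(s)\log z_W(s,a).$$

For every $d\in\Omega$, equation (1) gives

$$\langle d,z_\psi\rangle=\sum_{s,a}\psi(s)+J(d_\psi)-J(d).\tag{2}$$

Going to $s$ and then playing $a$ yields an occupancy with $d(s,a)\ge\rho/H$. Hence

$$\psi\le z_\psi\le H(N\|\psi\|+1)/\rho.\tag{3}$$

## Prior Work

Wiewiora (2003) showed that a static potential is equivalent to a change of initialization. Devlin and Kudenko (2012) extended policy invariance to time-dependent potentials. Potentials learned online appear in Grześ and Kudenko (2010) and in BSRS, and Bahrpeyma (2026) reviews dynamic shaping. Sun et al. (2022) interpret a constant negative reward shift as optimism.

Greedy Q-learning with optimistic initial values was analyzed by Koenig and Simmons (1996) in deterministic tasks, and by Even-Dar and Mansour (2001) in stochastic ones. Count-based bonuses give much sharper regret bounds than our Proposition 5 (Jin et al. 2018), and we borrow from that work the expansion of an entry as a weighted average of its past targets. Singh et al. (2026) prove sublinear regret for Q-learning with randomized exploration. These results bound performance. To our knowledge, no earlier result links the frequencies generated by Q-learning to the central path.

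Our mechanism has two relatives. A growing potential favors actions that have not been tried recently, as does the bonus of Sutton (1990). Herding (Welling 2009) also combines greedy choices with a linear drift, to produce frequencies that are prescribed in advance.

The value of logarithmic barriers for exploration is well known. In bandits they give inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020). On occupancy measures they are used by Lee et al. (2020) and Li et al. (2024), and related coverage objectives are studied by Amortila, Foster, and Krishnamurthy (2024). Those methods optimize the objective explicitly. Our contribution is to show that shaped Q-learning optimizes it implicitly.

## Theory

At step $k$ the agent picks $a_k\in\arg\max_aQ_k(s_k,a)$, with arbitrary tie-breaking, and observes $s_k'\sim p(\cdot|s_k,a_k)$. With $V_k=\max_aQ_k$, it adds

$$\alpha_k\big[r(s_k,a_k)+\gamma\Phi_k(s_k')-\Phi_k(s_k)+\gamma V_k(s_k')-Q_k(s_k,a_k)\big]$$

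to the entry $(s_k,a_k)$. With probability $\gamma$ it continues from $s_{k+1}=s_k'$. Otherwise $s_{k+1}\sim\nu$.

Fix a step size $\beta>0$ and let $t_k=\beta k$. We take

$$\Phi_k=\eta_kV_k+\phi_k,\qquad\alpha_k=\beta/(1+\eta_{k+1}),$$

with one of two schedules:

- **Ramp.** Here $\eta_k=\eta>-1$ and $\phi_k=\phi_0+t_k\psi$. We require the consistency condition $\omega:=\min_{s,a}D\psi(s,a)>0$, which implies $\psi\ge\omega$. The task-independent choice $\psi\equiv\mu>0$ has $\omega=\mu/H$.
- **Growing scale.** Here $1+\eta_k=(1+\beta\mu/M)^k$ and $\phi_k\equiv-M$. This is BSRS with $(1-\gamma)M$ added to every reward. We set $\psi\equiv\mu>0$ and $\omega=\mu/H$.

The table with the shaping removed is

$$U_k=(1+\eta_k)Q_k+\phi_k,\qquad W_k=\max_aU_k=V_k+\Phi_k.$$

It has the same greedy actions as $Q_k$. Let $\chi_k$ be the indicator of the pair $(s_k,a_k)$. Since $Q_k(s_k,a_k)=V_k(s_k)$, the update becomes

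$$U_{k+1}=U_k+\beta(\psi+e_k)+\beta\Delta_k\chi_k,\qquad\Delta_k=r(s_k,a_k)+\gamma W_k(s_k')-W_k(s_k).\tag{4}$$

Here $e_k=0$ for the ramp and $e_k=\mu U_k/M$ for the growing scale. Write $\hat d_{j,k}=\frac1{k-j}\sum_{i=j}^{k-1}\chi_i$ for the empirical frequencies.

> **Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\rho>0$, let $\varepsilon,\delta\in(0,\frac12]$, let $K\ge1$ be an integer, and let*
> $$\Gamma\ge\max\{2,\ N,\ H,\ 1/\rho,\ 1/\omega,\ \|\psi\|,\ \|U_0\|\}.$$
> *Use the ramp, or the growing scale with $M\ge(\Gamma/\varepsilon)^C$. Take*
> $$\beta\le\frac{(\varepsilon/\Gamma)^C}{\log(K/\delta)},\qquad k_0=\frac{\Gamma^C\log^2(1/\varepsilon)}{\beta}.$$
> *With probability at least $1-\delta$, every pair $(s,a)$ satisfies*
> $$|U_k(s,a)-W_\psi(s)|\le\varepsilon\qquad\text{for } k_0\le k\le K,$$
> $$\Big|\frac{\hat d_{j,k}(s,a)}{d_\psi(s,a)}-1\Big|\le\varepsilon\qquad\text{for } j\ge k_0,\ \ j+1/\beta\le k\le K.$$

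For the growing scale, $U_0=Q_0-M$, so the table must start within $\Gamma$ of the offset.

The limit can be guessed from (4). Each entry gains $\beta\psi$ per step and loses about $\beta z$ per play, so balance requires $dz=\psi$, which is (1). The difficulty is stability, because the frequencies depend discontinuously on the table and globally on the dynamics. We show that the table reaches a region where all actions are nearly tied and all slacks are positive, and that $\Psi$ decreases there.

**Proof.** Assume $k_0\le K$, since otherwise there is nothing to prove. Adding $\Gamma$ to $U_k$ and $W_\psi$, and $(1-\gamma)\Gamma$ to $r$, changes neither $\Delta_k$, the slacks nor $d_\psi$. We make this shift and keep the original $e_k$. Then $U_0$ and $r$ take values in $[0,B]$, where $B=2\Gamma$. Define

$$R_1=2HB+H(N\Gamma+B+1)/\rho,\qquad R=NR_1+2.$$

Throughout this proof, $O(x)$ denotes a quantity of magnitude at most $\Gamma^cx$, where $c$ is an absolute constant that may change between occurrences. Let $\zeta=(\varepsilon/\Gamma)^{c_1}$. We choose $c_1$ large compared with these constants, none of which depends on it, and then choose $C$ large compared with $c_1$. In particular $\beta\le\zeta$.

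A *block* consists of $n=\lceil\sqrt\zeta/\beta\rceil$ consecutive steps. Its duration $h=\beta n$ lies in $[\sqrt\zeta,2\sqrt\zeta]$.

*Step 1: averaging the noise.* Let $\tau$ be the first $k$ with $\|U_k\|>R$, or $K$ if there is no such $k\le K$. For $k<\tau$ we have $\|e_k\|\le\zeta^2\le\omega/2$. Apart from the positive drift, (4) replaces the played entry by a convex combination of itself and its target. By induction, $0\le U_k\le2R$ for $k\le\tau$, and $-R\le\Delta_k\le2R$ for $k<\tau$.

Fix a pair, and suppose it is played $q$ times during $[j,k)$, where $k\le\tau$. By (4),

$$2R\ge\omega(t_k-t_j)/2-\beta qR.$$

Therefore, for every pair,

$$\Pi_{j,k}:=\prod_{i=j}^{k-1}(1-\beta\chi_i)\le\exp\Big(2-\frac{\omega(t_k-t_j)}{2R}\Big).\tag{5}$$

For $i<\tau$, write $\Delta_i=-z_{W_i}(s_i,a_i)+\xi_i$. Set $\xi_i=0$ afterwards. The $\xi_i$ are martingale differences bounded by $R$. Let $w_{i,k}=\beta\chi_i\Pi_{i+1,k}$. With probability at least $1-\delta$, the following quantities all have magnitude at most $\zeta/2$, for all pairs, all states $s$ and all $j\le k\le\tau$:

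- (a) $\sum_{i=j}^{k-1}w_{i,k}\xi_i$;
- (b) $\beta\sum_{i=j}^{k-1}\chi_i\xi_i$, when $k-j\le n$;
- (c) $\beta\sum_{i=j}^{k-1}\big[\mathbf 1\{s_{i+1}=s\}-\gamma p(s|s_i,a_i)-(1-\gamma)\nu(s)\big]$, when $k-j\le n$.

For (a), index the noise by the successive plays of the pair, and fix the ordinal numbers of the first and last play in the sum. The weights are then the deterministic numbers $\beta(1-\beta)^l$. In all three cases the squared weights sum to at most $\beta$. Azuma's inequality, with a union bound over at most $3N(K+1)^2$ sums, gives the bound $O(\sqrt{\beta\log(K/\delta)})\le\zeta/2$. The rest of the proof is deterministic on this event.

We draw two consequences. First, remove the drift by defining

$$X_k=U_k-t_k\psi,\qquad\bar X_k=\max_aX_k,\qquad Y_k=r-t_kD\psi+\gamma P\bar X_k.$$

Since the played action is greedy,

$$X_{i+1}=(1-\beta\chi_i)X_i+\beta\chi_i(Y_i+\xi_i)+\beta e_i.$$

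By (5), $\sum_{i<k}\beta\Pi_{i+1,k}=O(1)$. Unrolling the recursion and using (a) gives

$$\Big\|X_k-\Pi_{j,k}X_j-\sum_{i=j}^{k-1}w_{i,k}Y_i\Big\|\le\zeta,\qquad\Pi_{j,k}+\sum_{i=j}^{k-1}w_{i,k}=1.\tag{6}$$

Second, consider a block with $j+n\le\tau$, and put $\hat d=\hat d_{j,j+n}$. The table moves by $O(h)$ during the block, so (b) gives

$$U_{j+n}-U_j=h\big(\psi-\hat d\,z_{W_j}\big)+O(h^2).\tag{7}$$

From (c) and $1/n\le h$ we obtain, simultaneously for all $f$,

$$\langle\hat d,Df\rangle=(1-\gamma)\langle\nu,f\rangle+O(h)\|f\|.\tag{8}$$

*Step 2: the table stays bounded.* We show that a large value anywhere forces a large value at the start of an episode. For $k\le\tau$, define

$$L_k(s)=\min\{0,\bar X_0(s),\dots,\bar X_k(s)\},\qquad\underline Y_k=-t_kD\psi+\gamma PL_k.$$

We have $Y_i\ge\underline Y_k$ for $i\le k$, and $X_0\ge0\ge\underline Y_k$. By (6), $X_j\ge\underline Y_k-\zeta$ for all $j\le k$. Hence

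$$L_k(s)\ge\underline Y_k(s,a)-\zeta\qquad\text{for all }s,a.\tag{9}$$

Let $\Lambda_k=L_k+t_k\psi$. Then $0\le\Lambda_k\le W_k$, and (9) says that $D\Lambda_k\ge-\zeta$. Along a trajectory $(\sigma_l)$ of any policy, the process $\gamma^l\Lambda_k(\sigma_l)-\zeta\sum_{i<l}\gamma^i$ is therefore a bounded supermartingale. Stopping it at $T_s$, under the best policy for reaching $s$, gives

$$\langle\nu,W_k\rangle\ge\langle\nu,\Lambda_k\rangle\ge\rho\|\Lambda_k\|-H\zeta.\tag{10}$$

Next we bound

$$G=\max_{k\le\tau}\|W_k-\Lambda_k\|=\max_{k\le\tau}\|\bar X_k-L_k\|.$$

Fix $k$ and $s$, and let $a$ be greedy at $s$ at time $k$. If $L_k(s)<0$, let $j\le k$ be a time at which this minimum is attained. Otherwise let $j=0$. In both cases $X_j(s,a)\le L_k(s)+B$, and $L_i(s)=L_k(s)$ for $j\le i\le k$. For these $i$, (9) gives

$$Y_i(s,a)\le B+\underline Y_i(s,a)+\gamma G\le L_k(s)+B+\gamma G+\zeta.$$

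By (6), $G\le B+\gamma G+2\zeta$. Thus $G\le2HB$.

Let $\Sigma_k=\sum_{s,a}U_k(s,a)$. Sum (7) over all pairs, apply (8) with $f=W_j$, and use (10):

$$\Sigma_{j+n}-\Sigma_j\le h\big[N\Gamma+B+1-(1-\gamma)\rho(\|W_j\|-2HB)\big].$$

The right side is nonpositive if $\|W_j\|\ge R_1$. Otherwise $\Sigma_j\le NR_1$. Also $\Sigma_0\le NR_1$, and $\Sigma$ changes by at most $1$ within a block. Induction over blocks gives $\|U_k\|\le\Sigma_k\le R$ for all $k\le\tau$. Hence $\tau=K$.

*Step 3: the slacks become positive and the actions become tied.* Let

$$E_l=\max\{\bar X_k(s)-\bar X_j(s):\ s\in\mathcal S,\ l\le j\le k\le K\}$$

be the largest rise of $\bar X$ after step $l$. Then $0\le E_l\le R$. For $l\le i'\le i$,

$$Y_i-Y_{i'}\le\gamma E_l-\omega(t_i-t_{i'}),\qquad Y_i-X_{i'}\le2R.$$

By (5), there is an integer $m$ with $\beta m=O(\log(1/\zeta))$ such that $\Pi_{j-m,j}\le\zeta$ whenever $m\le j\le K$.

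Expand $X_j$ by (6) over $[j-m,j)$. Each weight $w_{i',j}$ is at most $\beta$. So the indices with $t_j-t_{i'}\ge\frac12$ carry total weight at least $\frac12-\zeta$. For $l+m\le j\le i$, it follows that

$$Y_i-X_j\le\gamma E_l-\omega/4+O(\zeta)\le\gamma E_l-\omega/5.\tag{11}$$

Applying (6) over $[j,k)$ now gives $X_k-X_j\le\gamma E_l+\zeta$. Hence

$$E_{l+m}\le\gamma E_l+\zeta.$$

With $l_*=m\lceil H\log(1/\zeta)\rceil$, we get $E_{l_*}=O(\zeta)$. Put $k_1=l_*+m$, so that $t_{k_1}=O(\log^2(1/\zeta))$.

Let $k\ge k_1$. Since $z_{W_k}\ge X_k-Y_k$, inequality (11) with $i=j=k$ gives

$$\omega/6\le z_{W_k}\le R.\tag{12}$$

Every pair $(s,a)$ is played during $[k-m,k)$, because $\Pi_{k-m,k}<1$. At its last play $i$ we have $X_i(s,a)=\bar X_i(s)$. Since then the entry has fallen by at most $\beta R+\beta m\zeta^2$, and $\bar X(s)$ has risen by at most $E_{l_*}$. Therefore

$$0\le W_k(s)-U_k(s,a)=O(\zeta).\tag{13}$$

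*Step 4: the barrier decreases.* Take a block with $k_1\le j\le K-n$. Write $W=W_j$, $z=z_W$ and $\hat d=\hat d_{j,j+n}$. By (7) and (13), the products $\hat d(s,a)z(s,a)$ at a given state agree up to $O(h)$. Define

$$u(s)=h+\max_a\hat d(s,a)z(s,a),\qquad y=u/\psi,\qquad\tilde d=u/z.$$

Then $h/\Gamma\le y=O(1)$, and

$$W_{j+n}-W_j=h\,\psi(1-y)+O(h^2).$$

By (12), $\tilde d=\hat d+O(h)$, so (8) also holds for $\tilde d$. The derivative of the barrier in direction $f$ is

$$\Psi'(W)[f]=(1-\gamma)\langle\nu,f\rangle-\langle\tilde d/y,\,Df\rangle.\tag{14}$$

Let $F(y)=1/y-1+\log y\ge0$. For a transition from $s$ to $s'$, use primes for values at $s'$. The inequality $y'/y\ge1+\log y'-\log y$ gives

$$\begin{aligned}-\frac{\psi(1-y)-\gamma\psi'(1-y')}{y}&=\psi\Big(1-\frac1y\Big)+\gamma\psi'\Big(\frac1y-\frac{y'}y\Big)\\&\le-(\psi-\gamma\psi')F(y)+\psi\log y-\gamma\psi'\log y'.\end{aligned}$$

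The last two terms have the form of a shaping reward, so they telescope against an occupancy measure. Average over $s'$, sum against $\tilde d$, and apply (8) with $f=\psi\log y$:

$$\Psi'(W)[\psi(1-y)]\le(1-\gamma)\big\langle\nu,\psi(1-y+\log y)\big\rangle-\omega\langle\tilde d,F(y)\rangle+O(h\log(1/h)).$$

The first term on the right is nonpositive. For the second, Taylor's theorem gives

$$\tilde d\,F(y)=\frac\psi z\,(y\log y-y+1)\ge\frac\omega R\cdot\frac{(y-1)^2}{2\max\{y,1\}}.$$

By (12), the first two derivatives of $\Psi$ are $O(1)$ on the segment from $W_j$ to $W_{j+n}$. We conclude that

$$\Psi(W_{j+n})\le\Psi(W_j)-\Gamma^{-c}h\,\|y-1\|^2+O(h^2\log(1/h)).\tag{15}$$

*Step 5: convergence.* Let $f=W-W_\psi$. By (14) and (8),

$$\Psi'(W)[f]=O(\|y-1\|+h)\,\|f\|.$$

On the other hand, $\Psi'(W_\psi)=0$ and $Df=z-z_\psi$. Using (3) and (12),

$$\Psi'(W)[f]=\sum_{s,a}\psi\,\frac{(z-z_\psi)^2}{z\,z_\psi}\ge\Gamma^{-c}\|f\|^2.$$

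Thus $\|f\|=O(\|y-1\|+h)$. By convexity,

$$\mathcal E_j:=\Psi(W_j)-\Psi(W_\psi)\le\Psi'(W)[f]=O(\|y-1\|^2+h^2).$$

Substituting into (15) gives

$$\mathcal E_{j+n}\le(1-\Gamma^{-c}h)\,\mathcal E_j+O(h^2\log(1/h)).\tag{16}$$

By (1), we also have

$$\mathcal E_k=\sum_{s,a}\psi\Big(\frac{z_{W_k}}{z_\psi}-1-\log\frac{z_{W_k}}{z_\psi}\Big).$$

Together with (3) and (12), this shows that $\Gamma^{-c}\|W_k-W_\psi\|^2\le\mathcal E_k=O(1)$ for $k_1\le k\le K$.

Iterate (16) along each residue class modulo $n$. We obtain $\mathcal E_k=O(h\log(1/h))$ once $t_k\ge t_{k_1}+\Gamma^c\log(1/h)$, which holds for $k\ge k_0$. With (13), this gives

$$\|U_k-W_\psi\|=O(h^{1/3})\le\varepsilon.$$

Finally, let $j\ge k_0$ and $t_k-t_j\ge1$. Sum (4) over $[j,k)$, using (b) on pieces of at most $n$ steps:

$$U_k-U_j=(t_k-t_j)\big[\psi-\hat d_{j,k}\,z_\psi+O(h^{1/3})\big].$$

The left side is $O(h^{1/3})$. Dividing by $(t_k-t_j)\psi$ and using (1) gives $|\hat d_{j,k}/d_\psi-1|=O(h^{1/3})\le\varepsilon$. ∎

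#### Initialization

For the ramp, the limit does not depend on $Q_0$, on the static potential $\phi_0$, or on $\eta$. The theorem can therefore be applied again after the growth rate is changed. Lowering $\mu$ in stages, each with a small enough step size and a long enough duration, moves the agent along the central path, as in a barrier method.

**Remark 3.** The growth of the potential cannot be dropped. There is a one-state MDP in which, for every static $\phi$, constant $\eta>-1$, step size $\beta\in(0,1]$ and initial table, the greedy agent eventually abandons an action forever. For some initial tables it never plays the optimal action.

The proofs of this remark and of the next two propositions are in the Appendix.

### Interpretation as Optimal Exploration

The sum $\sum_{s,a}d^\pi/d$ is large when data with frequencies $d$ cover the policy $\pi$ poorly. Poor coverage matters most for policies with high return. For a strictly positive $d\in\Omega$, this motivates the cost

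$$\mathrm{Cost}_\mu(d)=\max_\pi\Big\{J(d^\pi)-J(d)+\mu\sum_{s,a}\frac{d^\pi(s,a)}{d(s,a)}\Big\}.$$

The next statement follows from the standard argument of optimal design (Kiefer and Wolfowitz 1960). Combined with Theorem 2, it shows that shaped Q-learning approaches the exact minimizer of this cost.

**Proposition 4 (Optimal Trade-Off).** *Let $\rho>0$. Every strictly positive $d\in\Omega$ has $\mathrm{Cost}_\mu(d)\ge N\mu$, with equality if and only if $d=d_\mu$. Moreover, for every policy $\pi$ and every pair,*

$$J(d_\mu)\ge J^*-N\mu,\qquad d_\mu(s,a)\ge\frac{d^\pi(s,a)}{N+(J^*-J(d^\pi))/\mu}.$$

With zero rewards, the limiting frequency of each pair is thus at least $1/N$ times the largest frequency that any policy can give it.

Theorem 2 involves $\rho$ because it controls every pair to relative accuracy. A bound on reward alone does not need it.

**Proposition 5 (Reward in Every Finite MDP).** *Let $\varepsilon,\delta\in(0,\frac12]$ and $0\le U_0\le H$. Use the ramp with $\psi\equiv\varepsilon/N$, and set*

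$$\beta=\frac{c_0\,\varepsilon^4}{H^2\log(NH/(\varepsilon\delta))},\qquad K=\Big\lceil\frac{NH}{\varepsilon^2\beta}\Big\rceil,$$

*where $c_0>0$ is a small absolute constant. With probability at least $1-\delta$,*

$$\frac1K\sum_{k<K}r(s_k,a_k)\ge J^*-4\varepsilon.$$

## Examples

We report no experiments. Two cases can be worked out directly.

### Bandit Setting

With one state, $\gamma=0$ and $\psi\equiv\mu$, equation (1) reads

$$d_\mu(a)=\frac{\mu}{W_\mu-r(a)},$$

where $W_\mu>\max_ar(a)$ makes the frequencies sum to one. This is inverse gap weighting. The agent produces it through the timing of its greedy choices.

### Sparse-Reward Setting

Consider a combination lock with states $0,\dots,L$, where $L\ge2$. Episodes start at $0$, and $\gamma=1-1/L$. In each state below $L$, one action advances and the other returns to $0$. State $L$ is absorbing and pays $1$, and all other rewards are zero. Here $\rho=J^*=\gamma^L\ge1/4$.

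Start BSRS from a zero table, with no offset and with uniform tie-breaking. Its potential stays zero until the first reward, whatever the shape-scale. With or without $\epsilon$-greedy noise, it sees a reward within $K$ steps with probability at most $K2^{-L}$.

From the same table, Proposition 5 shows that the ramp earns average reward at least $1/8$ over $O(L^4\log L)$ steps, with probability at least $0.99$.

## Discussion

We have shown that a shaping potential with no knowledge of the task can determine how Q-learning explores. Its growth rate is the barrier weight of an interior-point method, so one scalar sets the balance between return and coverage.

The results have limits. They concern a greedy tabular agent without replay, whose episode lengths match the discount factor. We have not optimized the exponent $C$, and Proposition 5 is far from the minimax rate. The limiting table gives all actions at a state the same value, so the guarantee concerns the agent's behavior over time. It does not cover the greedy policy of a single frozen table.

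Three questions remain open. The first is whether the consistency condition $D\psi>0$ can be weakened. The second is whether growing-scale BSRS converges without the offset, in which case the barrier weights would be the agent's own values. The third is whether any of this structure survives function approximation, where the absence of visit counts would be most useful.

## Appendix: Proofs

### Proof of Remark 3

Take one state, $\gamma=0$, and two actions with rewards $1$ and $0$. Without growth, (4) moves the played entry a fraction $\beta$ toward its reward and leaves the other unchanged. If both actions were played infinitely often, their entries would tend to $1$ and $0$. The second action would then stop being greedy, a contradiction. If $U_0=(-1,0)$, the first action is never played. ∎

### Proof of Proposition 4

Choosing $d^\pi=d$ shows that the cost is at least $N\mu$. Equality holds exactly when

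$$\langle r+\mu/d,\ d'-d\rangle\le0\qquad\text{for all }d'\in\Omega.$$

This is the optimality condition of the strictly concave program that defines $d_\mu$.

By (1) and (2),

$$\sum_{s,a}\frac{d^\pi(s,a)}{d_\mu(s,a)}=N+\frac{J(d_\mu)-J(d^\pi)}{\mu}.$$

The left side is nonnegative, which gives the bound on the return when $\pi$ is optimal. Keeping a single term, and using $J(d_\mu)\le J^*$, gives the bound on $d_\mu(s,a)$. ∎

### Proof of Proposition 5

We adapt the usual optimism argument. Write $\mu=\varepsilon/N$ and $R=2H/\varepsilon$. Induction in (4) gives $0\le U_k\le H+\mu t_k\le R$ for $k\le K$. Hence $|\Delta_k|\le R$ and $|\xi_k|\le R$.

Unrolling (4), as in Step 1 of the main proof, gives the identity

$$U_k=\Pi_{0,k}(U_0+\mu t_k)+\sum_{i<k}w_{i,k}\big[r+\gamma PW_i+\mu(t_k-t_i)+\xi_i\big].$$

Put $\zeta=\varepsilon/4$. For small $c_0$, the argument for (a) shows that $\|\sum_{i<k}w_{i,k}\xi_i\|\le\zeta$ for all $k\le K$, with probability at least $1-\delta/2$.

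Let $b_k=\max\{H-\mu t_k,0\}$. We claim that, on this event,

$$W_k\ge V^*-b_k-H\zeta.\tag{17}$$

Evaluate the identity at an optimal action and use induction on $k$. The initial term satisfies $U_0+\mu t_k\ge V^*-b_k$. Since $b_i-\mu(t_k-t_i)\le b_k$, each bracket without its noise is at least $V^*-b_k-\gamma H\zeta$. The noise costs at most $\zeta$, and $\gamma H+1=H$. This proves (17).

Summing (4) over all pairs and steps, and using $U_K\ge0$, gives

$$\frac1K\sum_{k<K}\Delta_k\ge-N\mu-\frac{NH}{t_K}\ge-\frac{3\varepsilon}{2}.$$

The variables $\vartheta_k=W_k(s_{k+1})-\gamma W_k(s_k')-(1-\gamma)\langle\nu,W_k\rangle$ are martingale differences bounded by $R$, and

$$r(s_k,a_k)=\Delta_k+(1-\gamma)\langle\nu,W_k\rangle+\big[W_k(s_k)-W_k(s_{k+1})\big]+\vartheta_k.$$

The fraction of steps with $b_k>0$ is at most $\varepsilon+1/K$. By (17), the second term therefore has average at least $J^*-5\varepsilon/4-1/K$.

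Since $\|W_{k+1}-W_k\|\le2\beta R$, the third term telescopes to an average of at least $-R/K-2\beta R$. With probability at least $1-\delta/2$, the fourth has average at least $-R\sqrt{2\log(2/\delta)/K}$.

For small $c_0$, the remaining errors satisfy

$$\frac{R+1}{K}+2\beta R+R\sqrt{\frac{2\log(2/\delta)}{K}}\le\varepsilon.$$

The total loss is at most $3\varepsilon/2+5\varepsilon/4+\varepsilon<4\varepsilon$. ∎
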